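\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\hbe}{\hat{\boldsymbol{\beta}}}
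\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}

\title{\bf Sharp Computational Limits of Transfer Learning\\ via Pseudorandom Transfer Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transfer learning method must decide which of $K$ source datasets to pool.
Bayesian model averaging explores all $2^K$ subsets at great expense, while faster methods may discard sources that would have helped.
We show that this tradeoff is unavoidable, and we determine its size.
In linear regression with $P$ predictors, suppose that pooling some unknown subset of the sources has target risk $r$, and let $\kappa$ be the condition number of that subset's Gram matrix relative to the target's.
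The minimax risk is of order $\min\{P,K+r\}$ for every $\kappa$, and we prove that a Total Risk Prior has risk $O(K+r+\log P)$.
Under a standard cryptographic assumption, the best risk attainable in polynomial time is instead $\min\{P,\kappa(K+r)\}$, up to a subpolynomial factor, whenever $K$ is at least a power of $P$.
The lower bound covers every efficient estimator, whether or not it selects a subset, and it is matched by a new algorithm with no tuning parameters.
When covariate shift is unrestricted, there are problems in which half of the sources have exactly the target's coefficients and the posterior removes almost all of the error, yet no efficient method improves on target-only least squares by even one percent.
In particular, no efficient algorithm can sample this posterior.
\end{abstract}

\section{Introduction}

An analyst with a small \textit{target dataset} can often find many \textit{source datasets} that record the same variables in other populations.
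Pooling the right ones can remove most of the estimation error, and pooling the wrong ones causes \textit{negative transfer}.
In principle the choice is cheap: a subset of $K$ sources is described by $K$ bits, so the target data should be able to identify a good one at a cost of about $K$ degrees of freedom, however many predictors there are.
But the methods known to achieve this in general search through exponentially many subsets.
In this article, we ask how much of the benefit of transfer survives when the analyst is limited to polynomial time.
For linear models, we find that the answer is governed by a single measure of covariate shift, which has no effect on the minimax risk when computation is free.

\subsection{Existing Methods and their Limitations}

Most approaches to source selection either consider the sources jointly or assess them one at a time.

\subsubsection{Searching over Subsets of Sources}

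\citet{wycoff} center the prior for the target coefficients at the output of a \textit{transfer operator}, which returns the minimizer of the total risk over a subset of the sources.
Their Total Risk Prior (TRP) averages over subsets by Gibbs sampling.
They show through Simpson's paradox that sources can be useful together even though each is misleading alone.
They also report that the posterior over subsets is multimodal, and they name computation as the main limitation of their method.
BLAST \citep{blast} similarly samples inclusion indicators, in a model where each source has one of two coefficient vectors.

On the frequentist side, \citet{mansour} choose among mixtures of the sources using the target sample.
Their statistical penalty depends on $K$ and not on the dimension, but their basic algorithm takes time exponential in $K$, and their faster variants are not shown to reach the same guarantee in polynomial time.
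Selection among subsets also appears in the study of adaptation costs by \citet{chakraborty}.

\subsubsection{Screening Sources One at a Time}

The \texttt{Trans-Lasso} \citep{translasso} ranks the sources individually and aggregates a short list of nested subsets, and \citet{tianfeng} test each source by cross-validation.
Such methods are fast, but their guarantees assume that each source has a well-conditioned design and can be judged by itself.

A small example shows what can happen otherwise.
Suppose that the coefficients are $h_0,\ldots,h_n$, that $h_0$ is known to equal one, and that the sources come in $n$ pairs.
One member of pair $j$ measures only $h_j-h_{j-1}$, the other measures only $h_j+h_{j-1}$, and both report zero.
Every choice of one source per pair can be fit perfectly, and the resulting $h_n$ is the \textit{product} of the $n$ chosen signs.
When the designs are identical, pooling merely averages the source coefficients.
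When they differ, pooling can multiply, and we will see that it can carry out much longer computations.

\subsubsection{Known Computational Barriers}

Several formulations of data selection are NP-hard \citep{siva,zhangwangli}.
These results concern finding an optimal subset, which an estimator need not do.
Indeed, with identical designs the search for the best subset contains the subset sum problem, and yet Theorem~\ref{thm:alg} below attains the minimax rate efficiently in that case.
Gaps between statistical and computational rates are known under sparsity constraints, both for a single dataset \citep{zwj,buhai} and for several \citep{xiang}.
Closest in spirit is \citet{zwj}, where a restricted eigenvalue enters the risk of efficient sparse estimators but not the minimax risk.
Our problem has no sparsity constraint, and once the right sources are known it is solved by ordinary least squares (OLS).

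\subsection{Our Contributions}

Let $r$ be the risk of pooling a good subset, and let $\kappa$ be the covariate shift between that subset and the target, both defined in Section~\ref{sec:setting}.
With risk scaled so that target-only OLS has risk $P$, we obtain the following rates.

\begin{center}
\begin{tabular}{ll}
\toprule
Analyst & Worst-case risk\\
\midrule
Unlimited computation & $\min\{P,\;K+r\}$\\
Polynomial time & $\min\{P,\;\kappa(K+r)\}$\\
\bottomrule
\end{tabular}
\end{center}

The first row follows from standard model selection arguments.
In Section~\ref{sec:stat}, we show that it is also within reach of formal Bayesian inference, by proving a finite-sample oracle inequality for the TRP that holds for all designs.

The second row is our main result.
Section~\ref{sec:hard} gives the lower bound, up to a factor $P^{\varepsilon}$ for any $\varepsilon>0$, by constructing source datasets whose transfer operator is a pseudorandom generator with the inclusion indicators as its key.
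The difficulty is already present in the simplest model of this literature, where each source has either exactly the target's coefficients or one common alternative.
With unrestricted covariate shift, efficient estimators gain nothing from the sources to first order.
Thus any fast method must sometimes miss helpful sources, and no improvement in Markov chain Monte Carlo (MCMC) can make the TRP tractable for all designs.

Section~\ref{sec:alg} gives the matching upper bound, with an absolute constant and no logarithmic factors.
The estimator needs no knowledge of $\kappa$, $r$ or the good subset.

\subsection{Problem Setting and Notation}\label{sec:setting}

We observe $\y_k=\X_k\be_k+\boldsymbol{\epsilon}_k$ for $k=0,\ldots,K$, where $k=0$ is the target.
The designs $\X_k\in\R^{N_k\times P}$ are fixed, and $N=\sum_kN_k$.
The errors are independent Gaussians with known variance, which we scale to one.
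Write $\G_k=\X_k^\top\X_k$, let $\be_S$ collect the source coefficients, and let $d\geq1$ be the rank of $\X_0$.
The risk of an estimator is
\[
R(\hbe)=\E\Vert\X_0(\hbe-\be_0)\Vert_2^2\,,
\]
so target-only OLS has risk $d$.

For inclusion indicators $\bet\in\{0,1\}^K$, let $\G_{\bet}=\sum_{k\geq1}\eta_k\G_k$.
We consider only those $\bet$ for which $\G_{\bet}$ is invertible, and assume that there is at least one.
Individual sources may be rank deficient.
The pooled estimator and its mean, which is the unpenalized transfer operator of \citet{wycoff}, are
\[
\hbe_{\bet}=\G_{\bet}^{-1}\sum_{k=1}^K\eta_k\X_k^\top\y_k\,,
\qquad
\T_{\bet}\be_S=\G_{\bet}^{-1}\sum_{k=1}^K\eta_k\G_k\be_k\,.
\]
With $\alpha_{\max}$ and $\alpha_{\min}$ denoting extreme eigenvalues, the risk and the covariate shift of $\bet$ are
\[
r_{\bet}=R(\hbe_{\bet})=\Vert\X_0(\T_{\bet}\be_S-\be_0)\Vert_2^2+\tr(\G_0\G_{\bet}^{-1})\,,
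\qquad
\kappa_{\bet}=\frac{\alpha_{\max}(\G_0^{-1}\G_{\bet})}{\alpha_{\min}(\G_0^{-1}\G_{\bet})}\,.
\]
We set $\kappa_{\bet}=\infty$ if $d<P$.
Note that $\kappa_{\bet}$ is unchanged by a linear reparameterization or by rescaling either Gram matrix, and that it equals one exactly when the two are proportional.

For $K\geq2$ and $\kappa,r\geq1$, let $\mathcal{C}(P,K,\kappa,r)$ be the class of all designs and coefficients such that some $\bet$ has $r_{\bet}\leq r$ and $\kappa_{\bet}\leq\kappa$.
Nothing is assumed about the remaining sources.

\section{Source Selection via the Total Risk Prior}\label{sec:stat}

We first record the statistical benchmark.

\begin{proposition}\label{prop:minimax}
The minimax risk over $\mathcal{C}(P,K,\kappa,r)$ is within absolute constant factors of $\min\{P,K+r\}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:minimax}.
\end{proof}

Now consider the Gaussian TRP in the target's prediction norm.
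Give each source coefficient $\be_k$ a flat prior on the row space of $\X_k$, which is the only part of it that enters the likelihood or the transfer operator.
Independently, let $\bet$ have prior $\Pi$ and let $\lambda_t$ be standard Half-Cauchy.
Then take
\begin{equation}\label{eq:trp}
\be_0\,|\,\be_S,\bet,\lambda_t\sim N\big(\T_{\bet}\be_S,\;\lambda_t^{-2}\G_0^{\dagger}\big)\,,
\end{equation}
where $\dagger$ denotes the pseudoinverse.

\begin{theorem}\label{thm:trp}
For all designs and coefficients, the posterior mean under \eqref{eq:trp} has risk at most
\[
\rho:=8\min_{\bet}\Big\{r_{\bet}+\log\frac1{\Pi(\bet)}\Big\}+6K+12\log d+34\,.
\]
A single draw from the posterior has risk at most $\rho+\sqrt{d\rho}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:post}.
\end{proof}

From here on we take $\Pi$ to be uniform, so that $\rho\leq8\min_{\bet}r_{\bet}+12K+12\log d+34$.
The bound does not involve $\kappa_{\bet}$, and it does not require any individual source to resemble the target.

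\section{The Transfer Operator as a Pseudorandom Generator}\label{sec:hard}

\subsection{Efficient Estimators}

We call an estimator \textit{efficient} if it is computed by a randomized algorithm in time polynomial in the length of its input.
The input consists of the designs, which have rational entries, and the responses, rounded to a number of binary places that may be any fixed polynomial in the bit length of the designs.
The algorithm may also receive advice of polynomial length, such as the values of $\kappa$ and $r$.
It may output any vector.

A lower bound for such estimators requires a complexity assumption, because if $\mathsf{P}=\mathsf{NP}$ then the subset that best fits the target can be found in polynomial time.
We use the following.

\begin{assumption}\label{as:prf}
There are distributions $\mathcal{K}_n$ on $\{0,1\}^n$ and Boolean functions $f_{n,1},f_{n,2},\ldots$ on $\{0,1\}^n$, each computed by a circuit of fan-in two and depth at most a fixed multiple of $\log n$, with this property.
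For every polynomial $m=m(n)$, polynomial-size circuits have advantage $o(1)$ in distinguishing $(f_{n,1}(\s),\ldots,f_{n,m}(\s))$, where $\s\sim\mathcal{K}_n$, from $m$ uniform bits.
\end{assumption}

This holds if there are pseudorandom functions in $\mathsf{NC}^1$.
It is therefore implied by each of several standard assumptions, taken against polynomial-size circuits: the hardness of factoring, the decisional Diffie--Hellman assumption \citep[both by][]{naor}, and the hardness of ring learning with errors \citep{bpr}.

\subsection{The Case of Unrestricted Covariate Shift}

\begin{theorem}\label{thm:none}
Under Assumption~\ref{as:prf}, for every $\varepsilon\in(0,1)$ and all large $d$, there are designs with $\operatorname{rank}(\X_0)=d$, $K\leq d^{\varepsilon}$ and $P\leq d^{1+\varepsilon}$, and a distribution over coefficients, with the following properties.
\begin{enumerate}
\item Half of the sources have $\be_k=\be_0$, and the other half share a single coefficient vector. Pooling the first half has risk at most $1$.
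\item The TRP posterior mean has risk at most $d^{\varepsilon}$.
\item Every efficient estimator satisfies $\Vert\X_0(\hbe-\be_0)\Vert_2^2\geq(1-\varepsilon)d$ with probability tending to one as $d\to\infty$.
\end{enumerate}
The first two properties hold for every draw of the coefficients.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:none}.
\end{proof}

The construction extends the example of the introduction.
We replace its signs by $5\times5$ permutation matrices, whose products can evaluate any circuit of logarithmic depth \citep{barrington}.
We then run many such chains side by side, all controlled by the same $n$ pairs of sources.
Choosing one source from each pair specifies a key, and pooled least squares evaluates the functions of Assumption~\ref{as:prf} at that key.
The source data have the same distribution for every key, and the target sees only a noisy copy of the output.
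There are at most $2^n$ possible outputs, so the posterior can denoise it, but to an efficient observer its coordinates look independent.

The use of cryptography to rule out learners with arbitrary outputs goes back at least to \citet{kearns}, and \citet{servedio} used it to obtain gaps in sample size.
Writing the steps of a reversible computation as a linear system of controlled condition number is a device from the hardness proof of \citet{hhl}.

Since a sampler is itself an estimator, we obtain a consequence for Bayesian computation.

\begin{corollary}\label{cor:mcmc}
In the problems of Theorem~\ref{thm:none}, let $\hbe$ be the output of any efficient algorithm.
Let $\tilde\be$ be either the TRP posterior mean or a posterior draw, coupled to $\hbe$ in any way.
Then $\Vert\X_0(\hbe-\tilde\be)\Vert_2\geq(1-\varepsilon)\sqrt d$ with probability tending to one.
\end{corollary}
\begin{proof}
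In these problems $\rho=o(d)$, so Theorem~\ref{thm:trp} and Markov's inequality give $\Vert\X_0(\tilde\be-\be_0)\Vert_2/\sqrt d\to0$ in probability.
Combine this with Property 3 and $\sqrt{1-\varepsilon}>1-\varepsilon$.
\end{proof}

This covers Gibbs sampling, parallel tempering and variational approximations run for polynomial time.
In these problems $\G_0$ is a projection, so using the Euclidean norm in \eqref{eq:trp}, as \citet{wycoff} do, gives the same posterior for $\X_0\be_0$.

\subsection{The Case of Bounded Covariate Shift}

In Theorem~\ref{thm:none}, the target does not observe the intermediate states of the computation.
Once $\kappa$ is finite it observes every coefficient, and those states could reveal the key.
We can still hide them by making them much smaller than the noise and amplifying only the final output.
Amplification by $\sqrt\kappa$ costs a factor of about $\kappa$ in the condition number.
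States of total squared norm about one can therefore drive about $\kappa$ outputs of unit size.
Using many independent keys multiplies this count by nearly $K$, and allowing the pooled fit a squared bias of $r$ multiplies it by $r$.

\begin{theorem}\label{thm:rate}
Suppose that Assumption~\ref{as:prf} holds, and fix $\varepsilon\in(0,1)$.
Let $K,\kappa,r$ depend on $P$ in any way such that $P^{\varepsilon}\leq K\leq P$ and $\kappa,r\geq1$.
Then every efficient estimator satisfies, for all large $P$,
\[
\sup_{\mathcal{C}(P,K,\kappa,r)}R(\hbe)\;\geq\;P^{-\varepsilon}\min\{P,\;\kappa(K+r)\}\,.
\]
This remains true when the supremum is restricted to $\X_0=\I$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:rate}.
\end{proof}

\textit{Remark:} Some lower bound on $K$ is necessary, since exhaustive search is efficient when $K=O(\log P)$.
If Assumption~\ref{as:prf} holds for circuit sizes and output lengths up to $2^{n^{\delta}}$ for some $\delta>0$, the same proof replaces $P^{\varepsilon}$ by a fixed power of $\log P$, in both the hypothesis and the conclusion.

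\section{An Optimal Efficient Estimator}\label{sec:alg}

Assume in this section that $d=P\geq3$.
Define the preconditioned gradient of source $k$ by
\[
\mathbf{g}_k(\x)=\G_0^{-1}\X_k^\top(\X_k\x-\y_k)\,.
\]
For every $\bet$,
\begin{equation}\label{eq:span}
\sum_{k=1}^K\eta_k\,\mathbf{g}_k(\x)=\G_0^{-1}\G_{\bet}(\x-\hbe_{\bet})\,.
\end{equation}
So although we do not know the gradient of the right pooled loss, we know a $K$-dimensional space that contains it, and we can let the target data choose a step within that space.
The \textit{gradient span} estimator does this repeatedly.

\begin{enumerate}
\item Draw $\mathbf{w}_0,\ldots,\mathbf{w}_{2P-1}$ independently from $N(\bz,\I_{N_0})$, and let $\bar{\mathbf{w}}$ be their average. Form the clones $\y^{(t)}=\y_0+\sqrt{2P}\,(\mathbf{w}_t-\bar{\mathbf{w}})$, and let $\bb_t$ be the OLS coefficient of $\y^{(t)}$ on $\X_0$.
\item Set $\x_0=\bb_0$, and write $\bar\x_t$ for the average of $\x_0,\ldots,\x_t$. For $t=0,\ldots,P-2$, set
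\[
\mathcal{U}_t=\operatorname{span}\{\mathbf{g}_k(\x_t),\,\mathbf{g}_k(\bar\x_t):1\leq k\leq K\}\,,
\qquad
\x_{t+1}=\underset{\x\in\x_t+\mathcal{U}_t}{\operatorname{argmin}}\,\Vert\y^{(t+1)}-\X_0\x\Vert_2\,.
\]
\item Let $\bar\x=\bar\x_{P-1}$, let $\bar\bb$ be the average of $\bb_P,\ldots,\bb_{2P-1}$, and return
\[
\hbe^{\mathrm{GS}}=\bar\x+\Big(1-\frac{2(P-2)}{\Vert\X_0(\bar\bb-\bar\x)\Vert_2^2}\Big)^{+}(\bar\bb-\bar\x)\,.
\]
\end{enumerate}

Step 1 is the sample cloning used for aggregation by \citet{nem2000}, and Step 3 is James--Stein shrinkage.
Combining source gradients with the help of target data is used in deep learning \citep{gradmix}.
Searching over both a current and an accumulated gradient is the acceleration scheme of \citet{nem1982}; see also \citet{sesop}.
The difference here is that the loss generating the gradients is unknown, and the search minimizes another loss, which is observed with noise.

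\begin{theorem}\label{thm:alg}
For all designs with $d=P\geq3$ and all coefficients,
\[
R(\hbe^{\mathrm{GS}})\leq\min\Big\{2P,\;32\min_{\bet}\kappa_{\bet}(K+r_{\bet})\Big\}\,.
\]
The estimator uses $O(NP^2+KP^3)$ arithmetic operations.
A finite-precision version is efficient and satisfies the same bound up to an absolute constant factor.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:alg}.
\end{proof}

The individual iterates are very noisy, since each clone carries only a $1/(2P)$ share of the target information.
The gradients at the running average make each new error conjugate, in expectation, to the sum of the earlier ones, apart from a term due to the error of $\hbe_{\bet}$ itself.
The errors therefore cancel in the average.

Theorems~\ref{thm:rate} and~\ref{thm:alg} together determine the efficient rate.
For example, let $K\asymp P^{a}$ with $0<a<1$, $r\leq K$ and $\kappa=P^{b}$.
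Then the minimax risk has exponent $a$, while the best exponent attainable in polynomial time is exactly $\min\{1,a+b\}$.

\section{Discussion}

\subsection{Summary}

With unlimited computation, ignorance of which sources to pool costs about $K$ degrees of freedom, and the Total Risk Prior pays this price up to a logarithmic term.
In polynomial time, both this cost and the risk of the pooled fit are multiplied by the covariate shift $\kappa$, until no benefit from transfer remains.
When the useful sources jointly have covariates like the target's, exploring subsets is therefore unnecessary for attaining the minimax rate, even if each of those sources is misleading alone.

\subsection{Limitations}

Our lower bounds are conditional on Assumption~\ref{as:prf} and concern worst-case designs, in which each source is rank deficient.
They do not say that MCMC fails on any particular dataset.
We assume a known error variance, and Theorem~\ref{thm:alg} requires a target design of full column rank.
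Theorem~\ref{thm:trp} and Corollary~\ref{cor:mcmc} concern the Gaussian TRP with flat source priors and no ridge penalty, rather than the Laplace version in the experiments of \citet{wycoff}.
We have not evaluated the gradient span estimator numerically.

\subsection{Future Work}

It would be valuable to know whether a gap persists when the source covariances are drawn from a natural random ensemble.
The condition number is also sensitive to a few extreme directions, and a finer description of the efficient risk might use the whole spectrum of $\G_0^{-1}\G_{\bet}$.
Finally, the efficient rate for sparse coefficients with $N_0<P$ is not settled by our results.

\appendix

\section{Outline of Appendices}

Appendix~\ref{ap:stat} proves the results that do not involve computation.
Appendix~\ref{ap:build} constructs the source datasets used in the computational lower bounds, and Appendix~\ref{ap:reduce} shows that an accurate efficient estimator for them would contradict Assumption~\ref{as:prf}.
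Appendix~\ref{ap:alg} analyzes the gradient span estimator and can be read independently.
Throughout, $\e_i$ is the $i$th standard basis vector.

\section{Statistical Details}\label{ap:stat}

\subsection{A Scalar Bayes Risk}

Let $v$ be $a$ times a sum of $B$ independent uniform signs, and let $z$ be an independent standard normal.
Write $\mmse(a,B)=\E\operatorname{Var}(v\,|\,v+z)$.

\begin{lemma}\label{lem:mmse}
We have $\mmse(1,1)\geq0.31$.
For every $\varepsilon>0$, there are a rational $a>0$ and an integer $B$ with $\mmse(a,B)\geq1-\varepsilon$.
\end{lemma}
\begin{proof}
For a single sign with posterior probability $p$ of being positive, the posterior variance is $4p(1-p)\geq2\min\{p,1-p\}$.
The right side has expectation equal to twice the Bayes classification error, which is $2\Phi(-1)>0.31$.

For the second claim, fix an integer $u$ and take $a=u/b$ and $B=b^2$ with integer $b\to\infty$, so that $v$ converges in law to $N(0,u^2)$.
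Let $q_b(y)=\E\phi(y-v)$, where $\phi$ is the standard normal density.
Since $\E[z\,|\,v+z=y]=-q_b'(y)/q_b(y)$, we have $\mmse(a,B)=1-\int(q_b')^2/q_b$.
The integrand converges pointwise.
By Cauchy--Schwarz it is at most $\E[(y-v)^2\phi(y-v)]$, which also converges pointwise, and which has integral one for every $b$ and in the limit.
Generalized dominated convergence gives $\mmse(a,B)\to1-1/(1+u^2)$.
Now take $u$ large.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:minimax}}\label{ap:minimax}

Target-only OLS has risk $P$.
For the other upper bound, condition on the sources, fix $\bet$ with $r_{\bet}\leq r$, and let $\hat\bet$ minimize $\Vert\y_0-\X_0\hbe_{\bet'}\Vert_2$ over $\bet'$.
Let $D$ and $\hat D$ be the distances from $\X_0\hbe_{\bet}$ and $\X_0\hbe_{\hat\bet}$ to $\X_0\be_0$.
Let $Z$ be the largest absolute inner product of $\boldsymbol{\epsilon}_0$ with the unit vectors along the nonzero differences $\X_0(\hbe_{\bet'}-\hbe_{\bet})$, or zero if there are none.
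Comparing residual sums of squares gives $\hat D^2-D^2\leq2Z(\hat D+D)$, so $\hat D\leq D+2Z$.
As $Z$ is the maximum of at most $2^K$ absolute standard normals, $\E Z^2=O(K)$, and hence $\E\hat D^2=O(K+r)$.

For the lower bound, take $\X_0=\I$ and $\X_k=2P\,\I$ for $k\geq1$.
Every nonzero $\bet$ then has $\kappa_{\bet}=1$ and $\tr(\G_0\G_{\bet}^{-1})\leq1/2$.
Let $\be_0$ have uniform signs in its first $m$ coordinates and zeros elsewhere.
The problem belongs to the class in each of two cases.
\begin{itemize}
\item Take $m=\min\{P,\lfloor K/2\rfloor\}$, with $\be_{2i-1}=m\e_i$ and $\be_{2i}=-m\e_i$ for $i\leq m$, and any other source coefficients zero. Choosing the appropriate source from each pair gives $\T_{\bet}\be_S=\be_0$.
\item Take $m=\min\{P,\lfloor r/2\rfloor\}$, with all source coefficients zero. The squared bias is at most $r/2$.
\end{itemize}
In both cases the source data are independent of the signs, so the Bayes risk is at least $0.31m$ by Lemma~\ref{lem:mmse}.
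The larger of the two values of $m$ is of order $\min\{P,K+r\}$. \qed

\subsection{Proof of Theorem~\ref{thm:trp}}\label{ap:post}

Condition on the source responses, and use orthonormal coordinates on the column space of $\X_0$.
The target data reduce to $\bmu+\z$, where $\bmu=\X_0\be_0\in\R^d$ is the true mean and $\z\sim N(\bz,\I_d)$.

Under the flat priors, the posterior of $\G_k\be_k$ given the sources alone is $N(\X_k^\top\y_k,\G_k)$, independently over $k$.
Thus $\T_{\bet}\be_S$ has posterior $N(\hbe_{\bet},\G_{\bet}^{-1})$, while $(\bet,\lambda_t)$ retains its prior.
Put $\xi=\log\lambda_t^{-2}$, which has density $p(\xi)=1/(2\pi\cosh(\xi/2))$.
Index the mixture components by $j=(\bet,\xi)$, with prior density $q(j)=\Pi(\bet)p(\xi)$.
Integrals over $j$ include the sum over $\bet$.
Define
\[
\ba_j=\X_0\hbe_{\bet}-\bmu\,,\qquad
\mathbf{V}_{\bet}=\X_0\G_{\bet}^{-1}\X_0^\top\,,\qquad
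\bH_j=(\I+\mathbf{V}_{\bet}+e^{\xi}\I)^{-1}\,,
\]
and
\[
f_j=\log\frac{N(\z;\ba_j,\bH_j^{-1})}{N(\z;\bz,\I)}\,,\qquad
F=\log\int q(j)e^{f_j}\,dj\,.
\]
The posterior density of $j$ is $w(j)=q(j)e^{f_j-F}$.
The error of the posterior mean $\hat\bmu$ is $\int w(j)\bu_j\,dj$, where $\bu_j=\z-\bH_j(\z-\ba_j)$.
We combine three estimates, using the square root of the prior in the manner of \citet{barron} and \citet{walker}.

\textbf{The posterior density is bounded.}
We have
\[
\partial_\xi f_j=-\tfrac12e^{\xi}\tr\bH_j+\tfrac12e^{\xi}\Vert\bH_j(\z-\ba_j)\Vert_2^2\geq-d/2\,,
\]
and $(\log p)'\geq-1/2$.
Hence $w(\bet,\xi')\geq w(\bet,\xi)e^{-(d+1)(\xi'-\xi)/2}$ for $\xi'\geq\xi$.
Integrating over $\xi'$ gives
\begin{equation}\label{eq:w}
w(j)\leq(d+1)/2\leq d\,.
\end{equation}

\textbf{Components with large error have small likelihood.}
We claim that, for every $j$,
\begin{equation}\label{eq:exp}
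\E\exp\big(f_j/2+\Vert\bu_j\Vert_2^2/16\big)\leq1\,.
\end{equation}
The expectation factors in an eigenbasis of $\bH_j$.
Consider one coordinate, with eigenvalue $H=1-b\in(0,1]$ and with $a$ the corresponding entry of $\ba_j$.
Writing $c=1-b/2-b^2/8$, its factor is
\begin{align*}
&\frac{H^{1/4}}{\sqrt{2\pi}}\int\exp\Big(-\frac{z^2}4-\frac{H(z-a)^2}4+\frac{(bz+Ha)^2}{16}\Big)dz\\
&\qquad=\frac{H^{1/4}}{\sqrt c}\exp\Big(Ha^2\Big[\frac{H(1+b/4)^2}{8c}-\frac14+\frac H{16}\Big]\Big)\,.
\end{align*}
The series for $\sqrt{1-b}$ shows that $c\geq\sqrt H$, so the prefactor is at most one.
Also $\sqrt H(1+b/4)^2\leq e^{-b/2}e^{b/2}=1$, so the bracket is at most $\frac18-\frac14+\frac1{16}<0$.
This proves \eqref{eq:exp}.

\textbf{The marginal likelihood is not small.}
Fix $\bet$.
The event $e^{\xi}\leq1/d$ has prior probability $\frac2\pi\arctan(d^{-1/2})\geq1/(2\sqrt d)$.
On this event,
\[
-\E f_j=\tfrac12\big(\tr\bH_j-d+\ba_j^\top\bH_j\ba_j-\log\det\bH_j\big)\leq\tfrac12(D_{\bet}+1)\,,
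\]
where $D_{\bet}=\Vert\X_0\hbe_{\bet}-\bmu\Vert_2^2+\tr\mathbf{V}_{\bet}$.
Restrict the integral defining $F$ to this $\bet$ and this event.
Jensen's inequality gives
\begin{equation}\label{eq:F}
-\E F\leq\log\frac1{\Pi(\bet)}+\log(2\sqrt d)+\tfrac12(D_{\bet}+1)\,.
\end{equation}

\textbf{Conclusion.}
By \eqref{eq:w}, $w\leq\sqrt{dw}$.
Two applications of Jensen's inequality give
\[
\frac{\Vert\hat\bmu-\bmu\Vert_2^2}{16}
\leq\log\int w(j)e^{\Vert\bu_j\Vert_2^2/16}dj
\leq\frac{\log d-F}2+\log\int\sqrt{q(j)}\,e^{f_j/2+\Vert\bu_j\Vert_2^2/16}dj\,.
\]
By \eqref{eq:exp}, the last term has expectation at most $\log\int\sqrt q$.
Since $\sum_{\bet}\sqrt{\Pi(\bet)}\leq2^{K/2}$ and $p(\xi)\leq e^{-|\xi|/2}/\pi$, we have $\int\sqrt q\leq2^{K/2}\cdot8/\sqrt\pi$.
Together with \eqref{eq:F}, this yields
\[
\E\Vert\hat\bmu-\bmu\Vert_2^2\leq4D_{\bet}+8\log\frac1{\Pi(\bet)}+8K\log2+12\log d+\Big(4+8\log2+16\log\frac8{\sqrt\pi}\Big)\,.
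\]
The last constant is less than $34$, and the expectation of $D_{\bet}$ over the source responses is at most $2r_{\bet}$.
This proves the first claim.

The risk of a posterior draw exceeds that of $\hat\bmu$ by the expected trace of the posterior covariance.
That covariance is the Jacobian of $\hat\bmu$ with respect to $\z$.
Its diagonal is nonnegative and $\hat\bmu$ is square integrable, so Stein's identity applies.
The expected trace is therefore $\E[\z^\top(\hat\bmu-\bmu)]\leq\sqrt{d\rho}$. \qed

\section{Construction of the Source Datasets}\label{ap:build}

We use the following form of Barrington's theorem.

\begin{proposition}[\citealp{barrington}]\label{prop:barr}
Let $f:\{0,1\}^n\to\{0,1\}$ have a circuit of fan-in two and depth $D$, and let $\ell\geq4^D$.
There are indices $j_1,\ldots,j_\ell$ and $5\times5$ permutation matrices $\mathbf{U}_t^0,\mathbf{U}_t^1$ such that, for every $\s$,
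\[
\mathbf{U}_\ell^{s_{j_\ell}}\cdots\mathbf{U}_1^{s_{j_1}}\e_1=\e_{1+f(\s)}\,.
\]
\end{proposition}

Shorter programs are padded with identity matrices.
Under Assumption~\ref{as:prf}, there is thus an integer $c_0\geq1$ such that every $f_{n,i}$ has such a program of length $\ell=n^{c_0}$.

\subsection{A Linear System that Evaluates the Generator}

Fix positive integers $m,B,J$ and rationals $a>0$ and $\alpha\in(0,1]$.
A \textit{block} has \textit{visible} coordinates $v_1,\ldots,v_m$ and \textit{hidden} coordinates $\h_{i,b,t}\in\R^5$, for $i\leq m$, $b\leq B$ and $0\leq t\leq\ell$.
Associate the pair $(i,b)$ with the program for $f_{n,(i-1)B+b}$, whose indices and matrices we write as $j(i,b,t)$ and $\mathbf{U}_{i,b,t}^{0},\mathbf{U}_{i,b,t}^{1}$.
Given a key $\s\in\{0,1\}^n$, impose the equations
\begin{align}
\h_{i,b,0}&=\alpha\e_1\,,\label{eq:start}\\
\h_{i,b,t}-\mathbf{U}_{i,b,t}^{s_{j(i,b,t)}}\h_{i,b,t-1}&=\bz\,,\qquad1\leq t\leq\ell\,,\label{eq:step}\\
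\alpha v_i-a\sum_{b=1}^B(\e_2-\e_1)^\top\h_{i,b,\ell}&=0\,.\label{eq:out}
\end{align}
They have a unique solution, in which each $\h_{i,b,t}$ is $\alpha$ times a basis vector.
By Proposition~\ref{prop:barr},
\begin{equation}\label{eq:sol}
v_i=a\sum_{b=1}^B\big(2f_{n,(i-1)B+b}(\s)-1\big)\,,
\qquad
\sum_{i,b,t}\Vert\h_{i,b,t}\Vert_2^2=\alpha^2mB(\ell+1)\,.
\end{equation}

Now take $J$ blocks on disjoint coordinates, each with its own key, and let $\s\in\{0,1\}^{Jn}$ collect the keys.
If the blocks use fewer than $P$ coordinates, add spare coordinates, each with an equation setting it to zero.
The result is a square system $\mathbf{E}_{\s}\be=\mathbf{c}$ in which $\mathbf{c}$ does not depend on $\s$.
Call its solution $\be(\s)$.

\begin{lemma}\label{lem:cond}
With $\gamma=\max\{1,a\sqrt{2B}\}$, the spectral norms satisfy $\Vert\mathbf{E}_{\s}\Vert\leq2\gamma$ and $\Vert\mathbf{E}_{\s}^{-1}\Vert\leq(\ell+2)\gamma/\alpha$.
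\end{lemma}
\begin{proof}
Write $\mathbf{E}_{\s}=(\I-\mathbf{N})\mathbf{D}$, where $\mathbf{D}$ is diagonal with entries $\alpha$ on the visible coordinates and one elsewhere.
Group the hidden coordinates into layers $t=0,\ldots,\ell$, and call the visible coordinates layer $\ell+1$.
The matrix $\mathbf{N}$ maps layer $t-1$ isometrically onto layer $t$ for $t\leq\ell$.
It maps layer $\ell$ into layer $\ell+1$ with norm $a\sqrt{2B}$, and it annihilates the visible and spare coordinates.
Each power of $\mathbf{N}$ sends distinct layers to orthogonal subspaces, so $\Vert\mathbf{N}^t\Vert\leq\gamma$ for all $t$, and $\mathbf{N}^{\ell+2}=\bz$.
Both bounds follow, the second from $\mathbf{E}_{\s}^{-1}=\mathbf{D}^{-1}\sum_{t=0}^{\ell+1}\mathbf{N}^t$.
\end{proof}

\subsection{Distributing the Equations among the Sources}

Suppose that $K\geq2Jn$.
For each block and each key position $j$, create a pair of sources, labeled $0$ and $1$.
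The design of the source labeled $u$ consists of the rows of \eqref{eq:step} in that block with $j(i,b,t)=j$, written with the matrices $\mathbf{U}_{i,b,t}^{u}$.
Append all rows of the system that are not of type \eqref{eq:step} to both members of the very first pair.
Any source that is still empty, including each of the $K-2Jn$ unpaired ones, receives one row of zeros.
Finally, multiply every source design by the integer $M=\lceil\sqrt{2P}(\ell+2)\gamma/\alpha\rceil$.
None of these designs depends on $\s$.

Let $\bet(\s)$ select from each pair the source whose label is the corresponding bit of $\s$.
Give the selected sources the coefficient vector $\be(\s)$.
Give all other sources $\be(\bar\s)$, where $\bar\s$ is the bitwise complement of $\s$.

\begin{lemma}\label{lem:sources}
The distribution of the source responses does not depend on $\s$.
Moreover, for $\bet=\bet(\s)$,
\[
\T_{\bet}\be_S=\be(\s)\,,\qquad
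\tr(\G_{\bet}^{-1})\leq\frac12\,,\qquad
\frac{\alpha_{\max}(\G_{\bet})}{\alpha_{\min}(\G_{\bet})}\leq\frac{4\gamma^4(\ell+2)^2}{\alpha^2}\,.
\]
\end{lemma}
\begin{proof}
Each nonzero row of a selected source is a row of $M\mathbf{E}_{\s}$, and each nonzero row of any other source is a row of $M\mathbf{E}_{\bar\s}$.
In either case its mean response is $M$ times the corresponding entry of $\mathbf{c}$, which does not depend on $\s$.
The selected sources all have coefficient $\be(\s)$, so $\T_{\bet}\be_S=\be(\s)$.
Together they contain each row of $M\mathbf{E}_{\s}$ exactly once, so $\G_{\bet}=M^2\mathbf{E}_{\s}^\top\mathbf{E}_{\s}$.
The two inequalities now follow from Lemma~\ref{lem:cond}.
\end{proof}

\section{Proofs of the Computational Lower Bounds}\label{ap:reduce}

In both proofs, the designs and the mean responses are rational, with total bit length polynomial in $P$, and $P$ is polynomial in $n$.
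Rounded Gaussian responses with such means can be simulated to total variation error $o(1)$ in polynomial time, by inverting the normal distribution function.
The tests described below are therefore randomized circuits of size polynomial in $n$.
Their random bits can be fixed without reducing their advantage, so Assumption~\ref{as:prf} applies to them.

\subsection{Proof of Theorem~\ref{thm:none}}\label{ap:none}

By decreasing $\varepsilon$, we may assume that it is rational.
Use Lemma~\ref{lem:mmse} to fix $a$ and $B$ with $\mmse(a,B)\geq1-\varepsilon/2$.
Apply the construction with
\[
n=\lfloor d^{\varepsilon/(2c_0)}\rfloor\,,\quad J=1\,,\quad m=d\,,\quad\alpha=1\,,\quad K=2n\,,\quad P=d\,\big(5B(\ell+1)+1\big)\,.
\]
Then $K\leq2d^{\varepsilon/2}$, and $P\leq d^{1+\varepsilon}$ for large $d$.
Let $\X_0$ be the $d\times P$ matrix that extracts the visible coordinates.
Draw $\s\sim\mathcal{K}_n$ and set $\be_0=\be(\s)$.
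Property 1 follows from Lemma~\ref{lem:sources}, since $\G_0\preceq\I$.
Theorem~\ref{thm:trp} then gives $\rho=O(d^{\varepsilon/2})$, which implies Property 2.

For Property 3, fix an efficient estimator and consider the following test on a string of $dB$ bits.
Form $\bv\in\R^d$ as in \eqref{eq:sol}, using these bits in place of the values $f_{n,i}(\s)$.
Simulate $\y_0\sim N(\bv,\I)$.
Simulate the source responses, which by Lemma~\ref{lem:sources} requires no key.
Run the estimator, and clip each coordinate of $\X_0\hbe$ to $[-aB,aB]$ to obtain $\hat\bv$.
Accept if $\Vert\hat\bv-\bv\Vert_2^2<(1-\varepsilon)d$.

Suppose that the bits are uniform.
Conditionally on the unrounded responses and the estimator's randomness, the $v_i$ are independent.
Each $(\hat v_i-v_i)^2$ is at most $4a^2B^2$ and has conditional mean at least $\operatorname{Var}(v_i\,|\,y_{0,i})$.
These conditional variances are bounded and iid, with mean at least $1-\varepsilon/2$.
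By Chebyshev's inequality, applied once conditionally and once to the variances, the test accepts with probability $o(1)$.

By Assumption~\ref{as:prf}, the test also accepts with probability $o(1)$ when its input is generated from $\s\sim\mathcal{K}_n$.
In that case the simulated data have the distribution in the theorem, up to total variation $o(1)$.
Clipping cannot increase the error, so Property 3 follows. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{ap:rate}

We may assume that $\kappa,r\leq P$, since capping them at $P$ shrinks the class without changing the claimed bound.
Let $n=\lfloor P^{\varepsilon/(5c_0)}\rfloor$ and $L=\ell+2$.
For large $P$ we have $K\geq2n$ and $P\geq5L$.
We will prove that, for an absolute constant $c>0$ and all large $P$,
\begin{equation}\label{eq:goal}
\sup_{\mathcal{C}(P,K,\kappa,r)}R(\hbe)\geq\frac{c}{nL^3}\min\{P,\kappa(K+r)\}\,.
\end{equation}
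This suffices because $nL^3=O(P^{4\varepsilon/5})$.
If $\kappa<6400L^3$, then \eqref{eq:goal} follows from the lower bound of Appendix~\ref{ap:minimax}.
Assume from now on that $\kappa\geq6400L^3$.

\textbf{The instances.}
Take $\X_0=\I$ and $a=B=1$, so that $\gamma=\sqrt2$, and let $1/\alpha=\lfloor\sqrt\kappa/(4L)\rfloor$.
Lemma~\ref{lem:sources} gives $\kappa_{\bet(\s)}\leq16L^2/\alpha^2\leq\kappa$.
By \eqref{eq:sol}, the hidden part of each block has squared norm $m/\Lambda$, where
\[
\Lambda:=\frac1{\alpha^2(\ell+1)}\geq\frac{\kappa}{64L^3}\geq100\,.
\]
A visible coordinate and its hidden chain occupy at most $5L$ coordinates.
The construction therefore fits in dimension $P$ whenever $Jm\leq P':=\lfloor P/(5L)\rfloor$.
Draw the $J$ keys independently from $\mathcal{K}_n$, and choose the remaining quantities as follows.
\begin{itemize}
\item If $r\leq K$, take $J=\min\{\lfloor K/(2n)\rfloor,P'\}$ and $m=\min\{\lfloor\Lambda/100\rfloor,\lfloor P'/J\rfloor\}$, and set $\be_0=\be(\s)$.
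Then $r_{\bet(\s)}\leq1/2$ and $Jm\geq\min\{K\Lambda/(800n),P'/2\}$.
\item If $r>K$, take $J=1$ and $m=\min\{\lfloor r\Lambda/2\rfloor,P'\}$, and let $\be_0$ be $\be(\s)$ with its hidden coordinates set to zero.
Then $r_{\bet(\s)}\leq m/\Lambda+1/2\leq r$.
\end{itemize}
In both cases the problem lies in $\mathcal{C}(P,K,\kappa,r)$ for every $\s$, and the hidden part of $\be_0$ has norm at most $1/10$ in each block.
Also, $Jm$ is at least an absolute constant times $\min\{P,\kappa(K+r)\}/(nL^3)$.
It remains to show that the risk, averaged over the keys, is at least $Jm/10$ for all large $P$.

\textbf{The reduction.}
Suppose that this fails for infinitely many $P$.
For each such $P$, there are a block and a fixed value of all the other keys such that the expected squared error on that block's visible coordinates is less than $m/10$.
Build these choices into the following test.

Given $m$ bits, convert them to signs $\bv\in\{-1,1\}^m$.
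Simulate the source responses, which requires no key.
Simulate the target responses outside the chosen block from the fixed keys.
Within the chosen block, draw the visible responses from $N(\bv,\I)$ and the hidden responses from $N(\bz,\I)$.
Run the estimator, and clip its values on the block's visible coordinates to $[-1,1]$ to obtain $\hat\bv$.
Accept with probability $\Vert\hat\bv-\bv\Vert_2^2/(4m)$.

If the bits are uniform, the estimator sees $\bv$ only through the $N(\bv,\I)$ responses.
By Lemma~\ref{lem:mmse}, the test accepts with probability at least $0.31/4-o(1)=0.0775-o(1)$.

If the bits are generated from a key drawn from $\mathcal{K}_n$, the simulation differs from the true model only in omitting the mean $\h$ of the block's hidden responses.
For every key, the total variation distance between $N(\h,\I)$ and $N(\bz,\I)$ is at most $\Vert\h\Vert_2/\sqrt{2\pi}<0.04$.
The test therefore accepts with probability at most $1/40+0.04+o(1)=0.065+o(1)$.

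Its advantage exceeds $0.01$ for infinitely many $n$, which contradicts Assumption~\ref{as:prf}.
This proves \eqref{eq:goal}. \qed

For the remark following the theorem, take $n=\lceil(\log P)^{2/\delta}\rceil$.
The test then has size polynomial in $P$, which is eventually less than $2^{n^{\delta}}$, and $nL^3$ is bounded by a fixed power of $\log P$.

\section{Analysis of the Gradient Span Estimator}\label{ap:alg}

In this appendix, $\langle\x,\x'\rangle=\x^\top\G_0\x'$ and $\Vert\cdot\Vert$ is the associated norm, so the loss is $\Vert\hbe-\be_0\Vert^2$.

\subsection{Proof of the Risk Bound in Theorem~\ref{thm:alg}}

Fix $\bet$ and condition on the source responses.
Write $\bt=\hbe_{\bet}$, $D=\Vert\be_0-\bt\Vert$ and $\kappa=\kappa_{\bet}$.
Let $\A$ be $\G_0^{-1}\G_{\bet}$ divided by its smallest eigenvalue.
It is self-adjoint for our inner product, with spectrum in $[1,\kappa]$.
With $\Vert\x\Vert_{\A}^2=\langle\x,\A\x\rangle$, it follows that
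\begin{equation}\label{eq:norms}
\Vert\x\Vert\leq\Vert\x\Vert_{\A}\,,\qquad\Vert\A\x\Vert\leq\sqrt\kappa\,\Vert\x\Vert_{\A}\,.
\end{equation}

The clones are jointly Gaussian.
Each has covariance $2P\,\I$, and distinct clones have cross-covariance $\I-\I=\bz$.
Hence $\bb_t=\be_0+\z_t$, where the $\z_t$ are independent and centered, with variance $2P$ along every unit direction.

Let $\Q_t$ be the orthogonal projection onto $\mathcal{U}_t$, defining $\mathcal{U}_{P-1}$ by the same formula as the others.
It has rank at most $2K$ and is determined by $\z_0,\ldots,\z_t$.
Define
\[
\bd_t=\x_t-\be_0\,,\qquad\p_t=\x_t-\bt\,,\qquad\bS_t=\sum_{i=0}^t\p_i=(t+1)(\bar\x_t-\bt)\,.
\]
By \eqref{eq:span}, both $\A\p_t$ and $\A\bS_t$ lie in $\mathcal{U}_t$.
Step 2 of the algorithm reads
\begin{equation}\label{eq:update}
\bd_{t+1}=(\I-\Q_t)\bd_t+\Q_t\z_{t+1}\,.
\end{equation}

\textbf{The size of the individual errors.}
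The two terms of \eqref{eq:update} are orthogonal, so
\begin{equation}\label{eq:tele}
\E\Vert\bd_{t+1}\Vert^2\leq\E\Vert\bd_t\Vert^2-\E\Vert\Q_t\bd_t\Vert^2+4KP\,.
\end{equation}
Sum over $t\leq P-2$, and use $\E\Vert\bd_0\Vert^2=2P^2$ and $\Vert\Q_{P-1}\bd_{P-1}\Vert\leq\Vert\bd_{P-1}\Vert$.
This gives
\begin{equation}\label{eq:budget}
\sum_{t=0}^{P-1}\E\Vert\Q_t\bd_t\Vert^2\leq2P^2+4KP^2\leq6KP^2\,.
\end{equation}
Since $\A\p_t\in\mathcal{U}_t$, inequality \eqref{eq:norms} gives
\[
\Vert\p_t\Vert_{\A}^2=\langle\A\p_t,\Q_t\p_t\rangle\leq\sqrt\kappa\,\Vert\p_t\Vert_{\A}\big(\Vert\Q_t\bd_t\Vert+D\big)\,.
\]
Cancelling one factor, squaring and summing, we obtain
\begin{equation}\label{eq:diag}
\sum_{t=0}^{P-1}\E\Vert\p_t\Vert_{\A}^2\leq12\kappa KP^2+2\kappa PD^2=:W\,.
\end{equation}

\textbf{The cross terms.}
Since $\A\bS_t\in\mathcal{U}_t$, equation \eqref{eq:update} gives $\langle\bd_{t+1},\A\bS_t\rangle=\langle\z_{t+1},\A\bS_t\rangle$, which has mean zero.
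Because $\p_{t+1}=\bd_{t+1}+(\be_0-\bt)$,
\begin{equation}\label{eq:cross}
\E\langle\p_{t+1},\A\bS_t\rangle=\E\langle\be_0-\bt,\A\bS_t\rangle\leq\sqrt\kappa\,D\,\big(\E\Vert\bS_t\Vert_{\A}^2\big)^{1/2}\,.
\end{equation}

\textbf{The error of the average.}
Let $V^2=\max_{t<P}\E\Vert\bS_t\Vert_{\A}^2$.
We have
\[
\Vert\bS_t\Vert_{\A}^2=\sum_{i\leq t}\Vert\p_i\Vert_{\A}^2+2\sum_{i<t}\langle\p_{i+1},\A\bS_i\rangle\,.
\]
By \eqref{eq:diag} and \eqref{eq:cross}, $V^2\leq W+2P\sqrt\kappa\,DV$, and so $V\leq\sqrt W+2P\sqrt\kappa\,D$.
Since $\bar\x-\bt=\bS_{P-1}/P$, inequality \eqref{eq:norms} yields
\[
\big(\E\Vert\bar\x-\be_0\Vert^2\big)^{1/2}\leq D+\frac VP\leq4\sqrt\kappa\,D+\sqrt{12\kappa K}\,.
\]
Therefore $\E\Vert\bar\x-\be_0\Vert^2\leq32\kappa D^2+24\kappa K$.

\textbf{The final shrinkage.}
The vector $\bar\bb$ is independent of $\bar\x$, and is Gaussian with mean $\be_0$ and variance $2$ along every unit direction.
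Condition on $\bar\x$, and put $\Delta=\Vert\bar\x-\be_0\Vert^2$.
The James--Stein estimator shrinking toward $\bar\x$ has risk $2P-4(P-2)^2\E\Vert\bar\bb-\bar\x\Vert^{-2}$, and taking the positive part does not increase it \citep[Section 5.5]{lehmann}.
By Jensen's inequality, the conditional risk of $\hbe^{\mathrm{GS}}$ is at most
\[
2P-\frac{4(P-2)^2}{2P+\Delta}\leq\min\{2P,\;8+\Delta\}\,.
\]
Average over $\bar\x$ and then over the source responses, for which $\E D^2=r_{\bet}$.
Since $8\leq8\kappa K$, the risk is at most $\min\{2P,32\kappa_{\bet}(K+r_{\bet})\}$.
The estimator does not depend on $\bet$, so we may minimize over it. \qed

\subsection{Running Time and Finite Precision}

Forming the $\bb_t$, the matrices $\G_0^{-1}\G_k$ and the vectors $\G_0^{-1}\X_k^\top\y_k$ takes $O(NP^2+KP^3)$ operations.
Each of the $P-1$ iterations evaluates and orthogonalizes $2K$ vectors in $\R^P$, which takes $O(KP^2)$ operations.

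For the bit complexity, first consider a version that rounds the source responses, each clone and each iterate to $b$ binary places, and otherwise uses exact rational arithmetic.
In this version $\Q_t$ is exact for the rounded iterates and is still determined by $\z_0,\ldots,\z_t$.
Projections do not increase norms, so all numbers have polynomial bit length.
The inverses of $\G_0$ and $\G_{\bet}$ have entries of polynomial bit length as well.
A polynomial $b$ therefore ensures that the pooled fit $\bt$ to the rounded responses is within distance one of $\hbe_{\bet}$, and that $\x_0$, $\bar\bb$ and the right side of \eqref{eq:update} are each perturbed by at most $1/P$.

By the inequality $(x+y)^2\leq(1+1/P)x^2+(1+P)y^2$, the bound \eqref{eq:tele} becomes
\[
\E\Vert\bd_{t+1}\Vert^2\leq(1+1/P)\big(\E\Vert\bd_t\Vert^2-\E\Vert\Q_t\bd_t\Vert^2+4KP+1\big)\,.
\]
Dividing by $(1+1/P)^{t+1}$ and summing recovers \eqref{eq:budget} up to an absolute constant.
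Inequalities \eqref{eq:diag} and \eqref{eq:cross} then hold up to absolute constants, with $D$ replaced by $D+2$.
Step 3 is a $2$-Lipschitz function of $\bar\bb$.
The risk bound thus holds up to an absolute constant.

Finally, given $\y_0$ and simulated $\mathbf{w}_t$ to polynomially many further digits, an algorithm recovers all the rounded clones exactly, except with probability $P^{-2}$.
Step 3 always returns a point within $\sqrt{2P}$ of the computed $\bar\bb$, so the loss has second moment $O(P^2)$.
By Cauchy--Schwarz, the exceptional event contributes $O(1)$ to the risk.
This completes the proof of Theorem~\ref{thm:alg}. \qed

\end{document}
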